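\documentclass[a4paper,reqno]{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\by}{\vec{\mathbf{y}}}
\newcommand{\xmin}{x_{\textnormal{min}}}

\begin{document}

\title[Convergence of a kinetic variable-sample method]{A short convergence proof for a kinetic variable-sample optimization method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{82B40, 65K10, 90C15, 90C26}
\keywords{Global optimization, stochastic optimization, variable-sample methods, consensus formation, Boltzmann equation}

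\begin{abstract}
We revisit the kinetic variable-sample method of Bonandin and Herty for minimizing an expected cost. Their main result says that the particles reach a consensus and bounds the cost of that consensus. Its proof follows an exponential moment of the objective along the Boltzmann dynamics. We show that this part of the analysis can be dropped. The equations for the mean and the variance already bound the distance from the consensus to the initial distribution, and one Lipschitz inequality at time zero then gives the error estimate, with the original constants. The proof is self-contained and uses no second derivatives of the objective.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

When a decision has to be made before the data of a problem are observed, it is natural to minimize its average cost. Given a random vector $\bfY$ with values in $E\subset\R^k$ and a measurable, possibly non-convex cost $F:\Rd\times E\to\R$, this leads to the stochastic optimization problem
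\begin{equation}
\label{eq:problem}
\min_{x\in\Rd}\ \bigl\{f(x):=\mathbb{E}[F(x,\bfY)]\bigr\}.
\end{equation}
Throughout, the expectation is finite for every $x$, and $f$ attains its global minimum at a point $\xmin$.

In practice $f$ is accessed through samples $\by=(\bfy^{(1)},\dots,\bfy^{(M)})\in E^M$ and the averages
\begin{equation*}
\hat f_M(x,\by):=\frac1M\sum_{j=1}^M F(x,\bfy^{(j)}).
\end{equation*}
The sample average approximation keeps one sample for the whole computation \cite{shapiro}, whereas variable-sample methods renew it at every step \cite{homem}. Either strategy can be paired with consensus-based optimization (CBO) \cite{pinnau,carrillo}, in which particles move, with noise, toward a weighted average of their positions, or with its kinetic counterpart \cite{benfenati}, in which they move by collisions. Bonandin and Herty studied the fixed-sample case in \cite{bhfixed}. In \cite{bh} they introduced a kinetic variable-sample method, called LKBO-FVSe. Their main result \cite[Corollary 2.10]{bh} gives conditions under which the mean of the particle distribution $g(t,\cdot)$ converges to a point $\tilde x$ with
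\begin{equation}
\label{eq:goal}
f(\tilde x)\le-\frac1\alpha\log\int_{\Rd}e^{-\alpha f(x)}g_0(x)\,dx+\frac{\log2}{\alpha}.
\end{equation}
Here $g_0$ is the initial distribution and $\alpha>0$ is the parameter of the weights.

The proof in \cite{bh} uses the scheme of Carrillo, Choi, Totzeck and Tse \cite{carrillo}, in the kinetic form due to Benfenati, Borghi and Pareschi \cite{benfenati}. A first stage shows that the variance decays and the mean converges. A second stage studies the function $t\mapsto\int e^{-\alpha f}g(t,x)\,dx$. There one expands $e^{-\alpha f}$ to second order across a collision, bounds the remainder by means of the Hessian of $f$, integrates the resulting differential inequality with the help of the variance decay, and passes to the limit $t\to\infty$. A bounded Hessian is also assumed in the time-discrete error analysis of \cite{ha}. For diffusive CBO, Fornasier, Klock and Riedl \cite{fornasier} developed another approach, which covers locally Lipschitz objectives and general initial data. It needs a growth condition around a unique minimizer, which is not among the hypotheses of \cite{bh}, and it leads to a different statement.

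In this paper we remove the second stage. The right-hand side of \eqref{eq:goal} involves the solution only through $g_0$, so it is enough to know how far $\tilde x$ lies from $g_0$. The first stage supplies this distance, and the Lipschitz continuity of $e^{-\alpha f}$ turns it into \eqref{eq:goal}. The Boltzmann equation is thus tested only against $x$ and $|x|^2$. We obtain the full statement of \cite[Corollary 2.10]{bh}, and we obtain it for Lipschitz costs in place of $\mathcal C^2$ costs with bounded gradient and Hessian.

The tools of the first stage are known, and we reprove what we use. The moment equations are those of \cite{benfenati,bh}, and the limit of the mean is found by integrating its derivative, as in \cite{carrillo} and \cite[Corollary 3.1]{benfenati}. The reduction of variance decay to a bound on the gap between the weighted and the ordinary mean is explained in \cite[Section 2.1]{fornasier}. For diffusive CBO, Gerber, Hoffmann, Kim and Vaes bound this gap by the variance, and the distance of the particles from their limit by the initial variance \cite[Lemma 5.1 and Theorem 2.4]{gerber}. Our contribution is the observation that a bound of the latter kind, used at $t=0$, already implies \eqref{eq:goal} under the hypotheses of \cite{bh}. We are not aware of an earlier proof along these lines.

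Section \ref{sec:analysis} recalls the model and contains the whole proof; the main result is Corollary \ref{cor:main}. Section \ref{sec:conclusion} collects some closing comments.

\section{Convergence of the variable-sample kinetic method LKBO-FVSe}
\label{sec:analysis}

We describe the dynamics in Subsection \ref{subsec:model}, locate the consensus in Subsection \ref{subsec:moments}, and estimate its cost in Subsection \ref{subsec:convergence}.

\subsection{The microscopic interaction and its Boltzmann model}
\label{subsec:model}

Fix $\lambda,\sigma,\alpha>0$, and let the sample $\by$ have an arbitrary law $\theta$ on $E^M$. The probability density $g(t,\cdot)$ of the particles and the sample determine the weighted mean
\begin{equation}
\label{def:xalpha}
x^\alpha(t,\by):=\int_{\Rd}x\,w(t,x,\by)\,g(t,x)\,dx,
\qquad
w(t,x,\by):=\frac{e^{-\alpha\hat f_M(x,\by)}}{\int_{\Rd}e^{-\alpha\hat f_M(z,\by)}g(t,z)\,dz}.
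\end{equation}
A collision sends a particle from $x$ to
\begin{equation}
\label{eq:collision}
x'=x+\lambda u+\sigma D(u)\xi,\qquad u:=x^\alpha(t,\by)-x,
\end{equation}
where $\xi$ is an independent standard normal vector in $\Rd$. The exploration is either isotropic, $D(u)=|u|I_d$, or anisotropic, $D(u)=\operatorname{diag}(u)$. We put $\kappa:=d$ in the first case and $\kappa:=1$ in the second. Writing $\langle\cdot\rangle$ for the average over $\xi$, we have in both cases
\begin{equation}
\label{eq:increments}
\langle x'-x\rangle=\lambda u,\qquad
\langle|x'|^2-|x|^2\rangle=2\lambda\,x\cdot u+(\lambda^2+\kappa\sigma^2)|u|^2.
\end{equation}
With the collision frequency normalized to one, as in the analysis of \cite{bh}, the Boltzmann equation has the weak form
\begin{equation}
\label{eq:weak}
\frac{d}{dt}\int_{\Rd}\psi(x)g(t,x)\,dx
=\int_{\Rd\times E^M}\langle\psi(x')-\psi(x)\rangle\,g(t,x)\,dx\,d\theta(\by),
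\qquad g(0,\cdot)=g_0.
\end{equation}
As in \cite{bh}, the results concern a given solution on $[0,\infty)$. Of the regularity and integrability assumed there we keep only the following: the second moment of $g$ is bounded on bounded time intervals, and \eqref{eq:weak} holds, after integration in time, for $\psi(x)=x$ and $\psi(x)=|x|^2$. This is what we mean by a weak solution.

\subsection{Decay of the variance $V$ and displacement of the mean position $m$}
\label{subsec:moments}

Set
\begin{equation*}
m(t):=\int_{\Rd}x\,g(t,x)\,dx,\qquad
V(t):=\frac12\int_{\Rd}|x-m(t)|^2g(t,x)\,dx.
\end{equation*}
Expanding the square gives
\begin{equation}
\label{eq:split}
\int_{\Rd}|x-z|^2g(t,x)\,dx=2V(t)+|m(t)-z|^2\qquad\text{for all }z\in\Rd.
\end{equation}
In this subsection we need only the boundedness hypothesis \cite[Assumption 2.3]{bh}.

\begin{assumption}
\label{ass:bounded}
There are measurable functions $\underline F,\overline F:E\to\R$ with $\underline F(\bfy)\le F(x,\bfy)\le\overline F(\bfy)$ for all $x\in\Rd$ and $\bfy\in E$.
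\end{assumption}

\noindent Let $\underline f_M(\by)$ and $\overline f_M(\by)$ be the averages of $\underline F$ and $\overline F$ over the entries of $\by$, so that $\underline f_M(\by)\le\hat f_M(x,\by)\le\overline f_M(\by)$, and define
\begin{equation*}
C_\alpha:=\int_{E^M}e^{\alpha(\overline f_M(\by)-\underline f_M(\by))}\,d\theta(\by)\ \ge\ 1.
\end{equation*}
The parameter conditions below force $C_\alpha<\infty$, which we assume from now on.

\begin{proposition}
\label{prop:consensus}
Let $g$ be a weak solution of \eqref{eq:weak}, let Assumption \ref{ass:bounded} hold, and suppose that $\gamma:=2\lambda-(\lambda^2+\kappa\sigma^2)C_\alpha>0$. Then $V(t)\le V(0)e^{-\gamma t}$, the mean $m(t)$ has a limit $\tilde x\in\Rd$ as $t\to\infty$, and
\begin{equation}
\label{eq:distance}
\int_{\Rd}|x-\tilde x|^2g_0(x)\,dx\le R^2,
\qquad R:=\frac{2\lambda}{\gamma}\sqrt{2C_\alpha V(0)}.
\end{equation}
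\end{proposition}

\noindent The weights enter the proof through a single estimate. It is the Cauchy--Schwarz argument behind the Hammersley--Chapman--Robbins inequality \cite{chapman}, and it slightly sharpens the quadratic case of \cite[Lemma 5.1]{gerber}.

\begin{lemma}
\label{lem:gap}
Under Assumption \ref{ass:bounded}, for every $t\ge0$,
\begin{equation*}
\int_{E^M}|x^\alpha(t,\by)-m(t)|^2\,d\theta(\by)\le2(C_\alpha-1)V(t).
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:gap}]
Fix $t$ and $\by$, and put $K:=e^{\alpha(\overline f_M(\by)-\underline f_M(\by))}$. By \eqref{def:xalpha}, $0<w\le K$ and $\int wg\,dx=1$. Hence $\int(w-1)^2g\,dx=\int w^2g\,dx-1\le K-1$. Since $\int(x-m)g\,dx=0$, the Cauchy--Schwarz inequality gives
\[
|x^\alpha-m|^2=\left|\int_{\Rd}(x-m)(w-1)\,g\,dx\right|^2\le2V\,(K-1).
\]
Now integrate with respect to $\theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:consensus}]
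Recall that $u=(x^\alpha-m)-(x-m)$. Using $\int(x-m)g\,dx=0$ for the first relation, and \eqref{eq:split} with Lemma \ref{lem:gap} for the second, we find
\[
\iint(x-m)\cdot u\;g\,dx\,d\theta=-2V,
\qquad
\iint|u|^2g\,dx\,d\theta\le2C_\alpha V.
\]
We insert \eqref{eq:increments} into \eqref{eq:weak} and use $2V=\int|x|^2g\,dx-|m|^2$. It follows that $m$ and $V$ are locally absolutely continuous and that, for almost every $t$,
\begin{align*}
\frac{dm}{dt}&=\lambda\iint u\,g\,dx\,d\theta=\lambda\int_{E^M}(x^\alpha-m)\,d\theta,\\
\frac{dV}{dt}&=\lambda\iint(x-m)\cdot u\;g\,dx\,d\theta+\frac{\lambda^2+\kappa\sigma^2}{2}\iint|u|^2g\,dx\,d\theta\le-\gamma V.
\end{align*}
Thus $V(t)\le V(0)e^{-\gamma t}$. By the Cauchy--Schwarz inequality and Lemma \ref{lem:gap},
\[
\left|\frac{dm}{dt}\right|\le\lambda\sqrt{2(C_\alpha-1)V(0)}\;e^{-\gamma t/2}.
\]
Therefore $m(t)$ converges to a point $\tilde x$ with $|\tilde x-m(0)|\le\frac{2\lambda}{\gamma}\sqrt{2(C_\alpha-1)V(0)}$. Finally, \eqref{eq:split} at $t=0$ and $2\lambda/\gamma\ge1$ yield
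\[
\int_{\Rd}|x-\tilde x|^2g_0(x)\,dx
\le2V(0)+\Bigl(\frac{2\lambda}{\gamma}\Bigr)^2\,2(C_\alpha-1)V(0)\le R^2.\qedhere
\]
\end{proof}

\subsection{Convergence to the global minimum}
\label{subsec:convergence}

The Boltzmann equation will not be used again. To pass from the position of $\tilde x$ to its cost, we add a Lipschitz condition.

\begin{assumption}
\label{ass:lipschitz}
For every $\bfy\in E$, the function $F(\cdot,\bfy)$ is Lipschitz on $\Rd$ with a constant $c_1(\bfy)>0$.
\end{assumption}

\noindent As in \cite{bh}, we set $\underline f:=\mathbb E[\underline F(\bfY)]$ and $c_1:=\mathbb E[c_1(\bfY)]$, both understood to be finite. Taking expectations shows that $f\ge\underline f$ and that $f$ is $c_1$-Lipschitz.

In \cite[Assumption 2.9]{bh}, $F(\cdot,\bfy)$ is required to be of class $\mathcal C^2$, with gradient bounded by $c_1(\bfy)$ and Hessian bounded by $c_2(\bfy)$. This implies Assumption \ref{ass:lipschitz}. The choice $c_2=\mathbb E[c_2(\bfY)]$ in the next statement therefore gives exactly \cite[Corollary 2.10]{bh}. The choice $c_2=0$ is also allowed, and it is the least restrictive one.

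\begin{corollary}[Main result]
\label{cor:main}
Let $g$ be a weak solution of \eqref{eq:weak}, let Assumptions \ref{ass:bounded} and \ref{ass:lipschitz} hold, and let $c_2\ge0$. Write $Z_\alpha:=\int_{\Rd}e^{-\alpha f(x)}g_0(x)\,dx$, and suppose that
\begin{subequations}
\begin{align}
\mu&:=2\lambda-2(\lambda^2+\kappa\sigma^2)C_\alpha>0,\label{def:mu}\\
\nu&:=\frac{2\alpha e^{-\alpha\underline f}}{\mu Z_\alpha}
\Bigl(2\lambda c_1\sqrt{C_\alpha}+(\lambda^2+\kappa\sigma^2)c_2C_\alpha\Bigr)
\max\bigl\{\sqrt{V(0)},V(0)\bigr\}<\frac12.\label{def:nu}
\end{align}
\end{subequations}
Then $m(t)$ converges, as $t\to\infty$, to a point $\tilde x\in\Rd$ satisfying
\begin{equation}
\label{eq:main}
f(\tilde x)\le f(\xmin)+r(\alpha)+\frac{\log2}{\alpha},
\qquad r(\alpha):=-\frac1\alpha\log Z_\alpha-f(\xmin).
\end{equation}
Moreover, if $\xmin\in\operatorname{supp}(g_0)$, then $r(\alpha)\to0$ as $\alpha\to\infty$.
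\end{corollary}

\begin{proof}
Since $\gamma\ge\mu>0$, Proposition \ref{prop:consensus} provides the limit $\tilde x$, and $R\le\frac{4\lambda}{\mu}\sqrt{C_\alpha V(0)}$. The function $s\mapsto e^{-\alpha s}$ is $\alpha e^{-\alpha\underline f}$-Lipschitz on $[\underline f,\infty)$. Hence, for every $x\in\Rd$,
\[
e^{-\alpha f(x)}-e^{-\alpha f(\tilde x)}\le\alpha e^{-\alpha\underline f}c_1|x-\tilde x|.
\]
We integrate against $g_0$. By the Cauchy--Schwarz inequality, \eqref{eq:distance} and \eqref{def:nu},
\begin{equation}
\label{eq:chain}
Z_\alpha-e^{-\alpha f(\tilde x)}
\le\alpha e^{-\alpha\underline f}c_1R
\le\frac{2\alpha e^{-\alpha\underline f}}{\mu}\,2\lambda c_1\sqrt{C_\alpha}\,\sqrt{V(0)}
\le\nu Z_\alpha<\frac{Z_\alpha}{2}.
\end{equation}
So $e^{-\alpha f(\tilde x)}>Z_\alpha/2$, and taking logarithms proves \eqref{eq:main}.

The last assertion is the Laplace principle, whose usual proof we include. For $\delta>0$, the set $\{f<f(\xmin)+\delta\}$ is an open neighborhood of $\xmin$, so it has mass $p_\delta>0$ under $g_0$. Then $p_\delta e^{-\alpha\delta}\le e^{\alpha f(\xmin)}Z_\alpha\le1$, that is, $0\le r(\alpha)\le\delta+\alpha^{-1}\log(1/p_\delta)$. Let $\alpha\to\infty$ and then $\delta\to0$.
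\end{proof}

\begin{remark}
\label{rem:nosmall}
An error bound is available without \eqref{def:nu}, and with \eqref{def:mu} relaxed to $\gamma>0$. Consider the probability density $\rho:=e^{-\alpha f}g_0/Z_\alpha$, which is at most $e^{-\alpha\underline f}g_0/Z_\alpha$. Jensen's inequality gives $\alpha\int f\rho\,dx\le\log\int e^{\alpha f}\rho\,dx=-\log Z_\alpha$. Integrating $f(\tilde x)\le f(x)+c_1|x-\tilde x|$ against $\rho$ and using \eqref{eq:distance}, we obtain
\[
f(\tilde x)\le f(\xmin)+r(\alpha)+\frac{e^{-\alpha\underline f}c_1R}{Z_\alpha}.
\]
If $\mu>0$, the second and third inequalities in \eqref{eq:chain} bound the last term by $\nu/\alpha$, whatever the size of $\nu$.
\end{remark}

\begin{remark}
\label{rem:local}
The hypotheses, here as in \cite{bh}, restrict the initial datum. From $\mu\le2\lambda$, $C_\alpha\ge1$ and $Z_\alpha\le e^{-\alpha\underline f}$ we get $\nu\ge2\alpha c_1\sqrt{V(0)}$. For a fixed $g_0$ with $V(0)>0$, one therefore cannot let $\alpha\to\infty$ in the inequality \eqref{eq:main}. This feature of variance-based results is well known; see \cite[Section 2.1]{fornasier} and \cite[Remark 3.1]{ha}. The proof above explains it: we used that the weights in \eqref{def:xalpha} are bounded, but never that they favor low costs.
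\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The convergence result of Bonandin and Herty for LKBO-FVSe follows from the equations for the first two moments and one Lipschitz inequality for the initial distribution. The evolution of $\int e^{-\alpha f}g\,dx$, its Taylor expansion and its long-time limit are not needed, and neither is the assumption on the Hessian.

By Remark \ref{rem:local}, for large $\alpha$ the result applies only to concentrated initial data. Showing that the method finds the global minimum from a widely spread distribution is a different problem, in which the preference of the weights for low costs has to be used. Adapting the approach of \cite{fornasier} to collisions with a changing sample is one possible way to address it.

\begin{thebibliography}{99}

\bibitem{benfenati}
A.~Benfenati, G.~Borghi, and L.~Pareschi.
Binary interaction methods for high dimensional global optimization and machine learning.
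\emph{Appl. Math. Optim.}, 86, 2022. arXiv:2105.02695.

\bibitem{bhfixed}
S.~Bonandin and M.~Herty.
Consensus-based algorithms for stochastic optimization problems.
arXiv:2404.10372, 2024.

\bibitem{bh}
S.~Bonandin and M.~Herty.
Kinetic variable-sample methods for stochastic optimization problems.
\emph{Commun. Pure Appl. Anal.}, 2025. doi:10.3934/cpaa.2025081. arXiv:2502.17982.
Statement numbers refer to the version in which LKBO-FVSe is the subject of Section~2.

\bibitem{carrillo}
J.~A. Carrillo, Y.-P. Choi, C.~Totzeck, and O.~Tse.
An analytical framework for consensus-based global optimization method.
\emph{Math. Models Methods Appl. Sci.}, 28(6):1037--1066, 2018.

\bibitem{chapman}
D.~G. Chapman and H.~Robbins.
Minimum variance estimation without regularity assumptions.
\emph{Ann. Math. Statist.}, 22(4):581--586, 1951.

\bibitem{fornasier}
M.~Fornasier, T.~Klock, and K.~Riedl.
Consensus-based optimization methods converge globally.
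\emph{SIAM J. Optim.}, 34(3):2973--3004, 2024. arXiv:2103.15130.

\bibitem{gerber}
N.~Gerber, F.~Hoffmann, D.~Kim, and U.~Vaes.
Uniform-in-time propagation of chaos for consensus-based optimization.
arXiv:2505.08669, 2025.

\bibitem{ha}
S.-Y. Ha, S.~Jin, and D.~Kim.
Convergence and error estimates for time-discrete consensus-based optimization algorithms.
\emph{Numer. Math.}, 147:255--282, 2021. arXiv:2003.05086.

\bibitem{homem}
T.~Homem-de-Mello.
Variable-sample methods for stochastic optimization.
\emph{ACM Trans. Model. Comput. Simul.}, 13(2):108--133, 2003.

\bibitem{pinnau}
R.~Pinnau, C.~Totzeck, O.~Tse, and S.~Martin.
A consensus-based model for global optimization and its mean-field limit.
\emph{Math. Models Methods Appl. Sci.}, 27(1):183--204, 2017.

\bibitem{shapiro}
A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski.
\emph{Lectures on Stochastic Programming: Modeling and Theory}.
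SIAM, third edition, 2021.

\end{thebibliography}

\end{document}
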